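# Mixed Constraints Slow Down Primal-Dual Fault-Tolerant Control: The Exact Order of the Worst-Case Forgetting Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the augmented primal-dual gradient dynamics behind the fault-tolerant controller of Syed, Machado and Schiffer, which penalize inequality constraints but not equality constraints. The cost is smooth and strongly convex, and the constraint matrix has full row rank. For every tuning, we determine up to absolute constants how long the dynamics can take to halve the distance between two solutions while faults change the inequality limits. The worst case is taken over all dimensions and all fault sequences, with no dwell time. Let the squared condition number $\chi$ of the constraint matrix grow while the other parameters stay fixed. With one type of constraint, the time stays bounded. With both types, it grows like $\chi^{1/3}$. The lower bound persists in closed loop with a suitable strictly passive plant, and penalizing the equalities removes the growth.

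**Index Terms**—Fault-tolerant control, primal-dual dynamics, passivity, switched systems, lower bounds.

## I. Introduction

An active fault-tolerant controller must steer a network to a new feasible operating point after each fault. In [1], this is done by interconnecting a strictly passive plant with an augmented primal-dual gradient dynamics (Aug-PDGD). The plant's steady-state equations enter as equality constraints and its operating limits as inequality constraints. A loss of generation capacity, for instance, changes one of these limits.

The analysis in [1] builds on Qu and Li [2], who treat the two types of constraint separately, note that they can be combined, and ask for tighter rates. Further exponential stability estimates appear in [3], [4], contraction estimates in [5], [6], and a common Lyapunov matrix for the active-set modes in [7]. Tight rates for equality constraints are studied in [8].

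These works do not determine what it costs to combine the two types. The storage function of [1, Lemma 2] does not depend on the limits, so it also bounds the time needed to forget an initial error under consecutive faults. That bound grows like $\chi^3$ when the other parameters are fixed. We establish how far it can be improved, under the assumptions of that lemma:

- We give the order of the worst-case forgetting time in all six parameters of the problem (Theorem 1). The true growth is $\chi^{1/3}$, although there is no growth with either type of constraint alone.
- In the high-gain limit, the orders become $\sqrt\chi/\ln\chi$ and $\chi^{1/4}/\sqrt{\ln\chi}$ for two natural penalties. The logarithms are sharp.
- We deduce a limit on improved versions of [1, Lemma 2], transfer the lower bound to the closed loop, and show that penalizing the equalities, as is done in [9], removes the effect.

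### Notation

The Euclidean norm is $|\cdot|$, and $y_+=\max(y,0)$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The subscripts "eq" and "in" select equality and inequality rows.

## II. System Model

### A. Controller dynamics

For the problem $\min J(\xi)$ subject to $R_{\rm eq}\xi=b$ and $R_{\rm in}\xi\le h$, the Aug-PDGD of [1] has state $\theta=(\xi,\nu)$ and reads

$$
\begin{aligned}
\dot\xi&=-\nabla J(\xi)-R_{\rm eq}^\top\nu_{\rm eq}-R_{\rm in}^\top\phi_+,& \phi&=\nu_{\rm in}+\rho(R_{\rm in}\xi-h),\\
\dot\nu_{\rm eq}&=\eta(R_{\rm eq}\xi-b),& \dot\nu_{\rm in}&=\tfrac\eta\rho(\phi_+-\nu_{\rm in}),
\end{aligned}\tag{1}
$$

with gain $\eta>0$ and penalty $\rho>0$. Faults make $h$ a piecewise constant function of time.

**Assumption 1.** $J$ is $C^2$ with $\mu I\preceq\nabla^2J\preceq\ell I$, and $R=\mathrm{col}(R_{\rm eq},R_{\rm in})$ satisfies $\kappa_1I\preceq RR^\top\preceq\kappa_2I$, where $\mu,\kappa_1>0$. □

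### B. Difference of two solutions

For two solutions of (1) with the same $h(\cdot)$, let

$$z=(x,\lambda)=\big(\xi-\xi',\,(\nu-\nu')/\sqrt\eta\big).$$

Put $S=\sqrt\eta R$, $F=Sx$, $a=\eta/\rho$ and $\omega_i=\sqrt{\eta\kappa_i}$. As in [1], [2], taking secant slopes of $\nabla J$ and of $(\cdot)_+$ gives

$$\dot x=-Hx-S^\top g,\qquad\dot\lambda=F-w,\tag{2}$$

with $H(t)$ symmetric and $\mu I\preceq H\preceq\ell I$. On equality rows, $g_i=\lambda_i$ and $w_i=0$. On inequality rows, for some $\gamma_i(t)\in[0,1]$,

$$g_i=\gamma_i(\lambda_i+F_i/a),\qquad w_i=(1-\gamma_i)(a\lambda_i+F_i).\tag{3}$$

The vector $e=g-\lambda$ satisfies $e_{\rm eq}=0$ and $\dot\lambda_{\rm in}=ae_{\rm in}$. Hence

$$-\tfrac12\tfrac{d}{dt}|z|^2=x^\top Hx+a|e|^2+g^\top w,\tag{4}$$

and all three terms on the right are nonnegative.

## III. Problem Statement and Solution Approach

### A. Problem statement

The *forgetting time* $T=T(\mu,\ell,\kappa_1,\kappa_2,\eta,\rho)$ is the supremum of the first time at which $|z(t)|\le|z(0)|/2$. The supremum runs over all dimensions, all problems satisfying Assumption 1, all piecewise constant $h$, and all pairs of solutions. Our goal is to find its order.

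### B. Solution approach

By (4), an error held in the equality multipliers is not dissipated directly. For the lower bound, we switch the inequality constraints so that the error stays there. The switched rows must then act on a range of dyadic time scales. For the upper bound, a maximal-function estimate shows that each of these scales has a cost. Counting the scales gives the logarithm.

## IV. The Order of the Forgetting Time

Define

$$T_0=\frac1\mu+\frac\rho\eta+\frac{\ell}{\eta\kappa_1},\qquad\chi=\frac{\kappa_2}{\kappa_1}.$$

We first record a baseline, which is a routine variant of the cross-term construction of [2].

**Lemma 1.** Let Assumption 1 hold. Put $\varkappa=1$ if all constraints are of one type, and $\varkappa=\sqrt\chi$ otherwise. Let

$$T_1=T_0+\frac{\varkappa-1}\mu+\frac1{\sqrt{\mu\rho\kappa_1}},\qquad V=\frac{|z|^2}2+\frac{\lambda^\top(SS^\top)^{-1}Sx}{2T_1}.$$

Then $\frac38|z|^2\le V\le\frac58|z|^2$ and $\dot V\le-|z|^2/(4T_1)$. □

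**Proof.** The vector $q=(SS^\top)^{-1}Sx$ satisfies $|q|\le|x|/\omega_1$, and $T_1\ge2/\omega_1$. This gives the bounds on $V$. Next,

$$\tfrac d{dt}\lambda^\top q=-|\lambda|^2-\lambda^\top e-\lambda^\top(SS^\top)^{-1}SHx+aq^\top e+q_{\rm eq}^\top S_{\rm eq}x.$$

The last term is at most $\varkappa|x|^2$, and $|Hx|^2\le\ell x^\top Hx$. Young's inequality bounds the right side by $-\frac12|\lambda|^2+T_1(x^\top Hx+a|e|^2)$. Combine this with (4). ∎

So with one type of constraint, the forgetting time has a bound that does not involve $\kappa_2$. For the general case, define for $Y>0$

$$p=Y\sqrt{\frac{\rho\kappa_1}\mu},\qquad\alpha=\frac1\rho\sqrt{\frac\eta{\kappa_1Y}},\qquad\Phi(Y)=Y(1+p)\ln\big(1+\min\{Y,\alpha\}\big).\tag{5}$$

The function $\Phi(Y)/\sqrt Y$ is positive, continuous and increasing. Since $(p\alpha)^2=aY/\mu$ and $p^2\alpha=\omega_1Y^{3/2}/\mu$,

$$Y\ge\mu T_0\quad\Longrightarrow\quad p\alpha\ge1\ \text{ and }\ p^2\alpha\ge Y.\tag{6}$$

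**Theorem 1.** Let $0<\mu\le\ell$, $0<\kappa_1\le\kappa_2$ and $\eta,\rho>0$. Let $Z$ be the unique solution of $\Phi(Z)=\sqrt\chi$. Then

$$\boxed{\,T\asymp T_0+Z/\mu\,.}$$

The lower bound already holds for quadratic costs. □

**Proof.** See Appendices A and B. ∎

Solving $\Phi(Z)=\sqrt\chi$ gives the following cases. In each row, "large" means large relative to the other five parameters.

| Regime | Order of $\mu T$ |
|---|---|
| $\kappa_2$ large | $(\mu\rho\chi/\eta)^{1/3}$ |
| $\eta$ large, $\rho=\mu/\kappa_1$ | $\chi^{1/4}/\sqrt{\ln2\chi}$ |
| $\eta$ large, $\rho\le\mu/\kappa_2$ | $\sqrt\chi/\ln2\chi$ |

The theorem also shows what retuning costs. To keep $\mu T$ bounded as $\chi\to\infty$, both $\rho\kappa_1/\mu$ and $\eta/(\rho\mu)$ must grow at least in proportion to $\chi$. With one type of constraint, Lemma 1 needs no such growth.

The lower bound uses the following comparison with an undamped motion.

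**Lemma 2.** Let $J=\mu|\xi|^2/2$ and $b=0$. On $[0,t_1]$, let $\Gamma(t)$ be a piecewise constant diagonal $0$–$1$ matrix, equal to $1$ on equality rows. Suppose that a Lipschitz function $z_0=(x_0,\lambda_0)$ satisfies

$$\dot x_0=-S^\top g_0,\quad\dot\lambda_0=Sx_0-w_0+d,\quad\Gamma g_0=g_0,\quad\Gamma w_0=0,\quad g_{0,\rm eq}=\lambda_{0,\rm eq}.$$

Suppose also that $|z_0(0)|=1$, $|z_0(t_1)|\le\frac54$, $(t_1+\sqrt{t_1/a})\sup|d|\le\frac18$, and

$$\int_0^{t_1}\Big(\mu|x_0|^2+\tfrac1a\big|\big(\dot\lambda_0+a(g_0-\lambda_0)\big)_{\rm in}\big|^2\Big)dt\le\tfrac1{32}.\tag{7}$$

Then, for some piecewise constant $h$, two solutions of (1) have $\gamma_i=\Gamma_{ii}$ and $|z(t_1)|>|z(0)|/2$. □

**Proof.** Put $\phi_i^\circ=2\Gamma_{ii}-1$. Solve (1) with $\phi^\circ$ in place of $\phi$, starting from $\nu_{\rm in}>0$. The result solves (1) for $h^\circ=R_{\rm in}\xi+(\nu_{\rm in}-\phi^\circ)/\rho$.

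Approximate $h^\circ$ uniformly by a step function $h$. By Grönwall's inequality, all solutions that start near the given one then have the sign pattern of $\phi^\circ$. Their differences obey the linear system (2), (3) with $\gamma_i=\Gamma_{ii}$. After scaling, we may take $z(0)=z_0(0)$.

Since $g^\top w_0=g_0^\top w=0$,

$$\tfrac d{dt}z^\top z_0=-\mu x^\top x_0-e^\top\big(\dot\lambda_0+a(g_0-\lambda_0)\big)+g^\top d.$$

By (4), $\int(\mu|x|^2+a|e|^2)\le\frac12$ and $|g|\le1+|e|$. Cauchy–Schwarz gives $z(t_1)^\top z_0(t_1)\ge1-\frac18-\frac18$. Hence $|z(t_1)|\ge\frac35$. ∎

## V. Consequences for the Closed Loop

In [1], $\xi=(\hat x,\hat y,\hat u)$ estimates the plant's steady state, output and input. The plant receives $u_{\rm p}=\hat u=M_u\theta$, and the term $B_{\rm pd}(\hat y-y_{\rm p})$ is added to (1). Here $B_{\rm pd}=\frac12P_2^{-1}M_u^\top$, where $P_2$ is the controller's storage matrix.

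**Corollary 1.** Suppose that every problem satisfying Assumption 1 has a quadratic form $W$, independent of $h$, with two properties. First, $|z|^2\le W(z)\le\mathcal K|z|^2$. Second, for every constant $h$, the deviation of (1) from its equilibrium satisfies $\dot W\le-\tau W$. Then

$$\tau\lesssim\frac{\ln(4\mathcal K)}{T_0+Z/\mu}.\qquad\square$$

**Proof.** The instances in Appendix A have quadratic costs and $\gamma_i\in\{0,1\}$. Fix a pattern $\gamma$, and let $\xi$ minimize $J(\xi)+\gamma^\top R_{\rm in}\xi$ subject to the equalities. Then $\nu_{\rm in}=\gamma$ gives an equilibrium for $h=R_{\rm in}\xi+\mathbf 1-\gamma$, near which (1) is linear with pattern $\gamma$.

Thus $\dot W\le-\tau W$ holds in every mode, and hence under switching. So $|z|$ halves within time $\ln(4\mathcal K)/\tau$. ∎

In particular, with the other parameters fixed, a rate independent of $\kappa_2$ would force $\ln\mathcal K$ to grow at least like $\chi^{1/3}$.

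**Corollary 2.** Let $\kappa_1\le1\le\kappa_2$ and $t_1<T$. There are a strictly positive real plant and a problem of the form in [1], with $\frac12\kappa_1I\preceq RR^\top\preceq2\kappa_2I$, such that two closed-loop solutions satisfy $|z(t_1)|>|z(0)|/2$ under some fault sequence. They start from the same plant state. □

**Proof.** Impose on $\hat u$ the cost and constraints of an instance with $|z(t_1)|>|z(0)|/2$, and add the cost $\mu(|\hat x|^2+|\hat y|^2)/2$. Take the plant $\dot x_{\rm p}=-x_{\rm p}+\varepsilon u_{\rm p}$, $y_{\rm p}=\varepsilon x_{\rm p}$.

At $\varepsilon=0$, the new rows of $R$ are orthonormal and orthogonal to the old ones. If the new states start at zero they remain there, and the closed loop reduces to the given instance. The claim follows for small $\varepsilon>0$ by continuous dependence on $[0,t_1]$. ∎

**Remark 1.** The effect disappears if $\nu_{\rm eq}$ is replaced by $\nu_{\rm eq}+\rho(R_{\rm eq}\xi-b)$ in the equation for $\dot\xi$. The equilibrium is unchanged. Equality rows now obey (3) with $\gamma_i=1$, so Lemma 1 holds with $\varkappa=1$.

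Suppose that the linear plant has a positive definite quadratic storage with $\dot S_{\rm p}\le-\tau_1S_{\rm p}+\tilde y_{\rm p}^\top\tilde u_{\rm p}$. Let $P_2$ be the matrix of $S_{\rm c}=4T_1V$ in the coordinates $\theta$. The interconnection leaves only the product of the deviations of $\hat u$ and $\hat y$, which is at most $|z|^2/2$. Hence $S_{\rm p}+S_{\rm c}$ decays at rate at least $\min\{\tau_1,1/(5T_1)\}$, for all $\eta,\rho>0$ and independently of $\kappa_2$. □

## VI. Application to a Two-Variable Problem

The slowdown already occurs with one constraint of each type. Let $\mu=\ell=\eta=\rho=1$ and, for small $\delta>0$,

$$R_{\rm eq}=(\delta^{-3},\,1),\qquad R_{\rm in}=(\delta^{-4},\,0).$$

The trace and determinant of $RR^\top$ show that we may take $\kappa_1=1/3$ and $\kappa_2=3\delta^{-8}$. We apply Lemma 2 with $d=0$, $x_0=(x_1,x_2)$ and $\lambda_0=(\lambda_e,0)$. Start from $x_0=(0,\delta)$ and $\lambda_e=\sqrt{1-\delta^2}$, and alternate two phases.

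1. *Limit active.* Take $g_{0,\rm in}=-\delta\lambda_e$ and $w_0=0$. Then $x_1$ stays zero and $(x_2,\lambda_e)$ rotates at unit speed. Stop at $x_2=-\delta$, after time $2\arcsin\delta$. The integrand of (7) is at most $2\delta^2$.
2. *Limit inactive.* Take $g_{0,\rm in}=0$ and $w_{0,\rm in}=\delta^{-4}x_1$. Then $x_0$ oscillates on a line with frequency $|R_{\rm eq}|$. Within time $2\pi\delta^3$ it returns with $\lambda_e$ reversed. The integrand is at most $1$.

Each cycle negates $z_0$, lasts at least $2\delta$, and contributes $O(\delta^3)$ to (7). The error can therefore survive for a time of order $\delta^{-2}\asymp\kappa_2^{1/4}$. If both rows were equalities, or both inequalities, Lemma 1 would bound this time by an absolute constant.

## VII. Conclusions

Combining penalized inequalities with unpenalized equalities makes the Aug-PDGD sensitive to the conditioning of the constraints, and Theorem 1 measures this sensitivity for every tuning. The extremal instances have large dimension and rapidly changing limits. We do not claim the same orders for a single fault, a fixed dimension, a prescribed dwell time or a microgrid topology.

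## Appendix

### A. Proof of the lower bound in Theorem 1

We first design periodic signals, and then find a constraint matrix that produces them. In this subsection, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are taken in mean square over a period, and hats denote Fourier coefficients.

Let $Y=4^N\ge\mu T_0$, with $N$ larger than an absolute constant. With $p,\alpha$ from (5), put

$$\epsilon=2^{-N},\quad r_k=2^{-k},\quad B=1+p,\quad\pi_k=\min\{1,\alpha r_k\},\quad\Pi=\sum_{k=0}^N\pi_k,\quad\Omega=\frac{B\Pi}\epsilon.$$

By (6), $B\pi_0\ge1$ and $B^2\pi_k\ge1$ for $k\le N$. In particular, $\epsilon\Omega\ge1$ and $B^2\Pi\ge N$.

A *channel* is a triple $(q,v,f)$ of real, periodic, piecewise smooth functions, with $q$ and $v$ Lipschitz. It has a *force* $F=f-v'$ and a *loss* $l$, and is of one of three kinds:

- *equality*: $v=q'$, $f=0$ and $l=0$;
- *inertial*: $v=q'$ and $l=q''$;
- *massless*: $v=0$ and $l=\alpha q'$.

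For the last two kinds, a period must split into finitely many intervals, on each of which $f=0$ or $q'=0$. We stack a finite family of channels into vectors and define its *margin*, which is additive over channels:

$$\mathfrak m(\omega)=\hat q(\omega)^*\hat F(\omega)-\epsilon^2|\hat q(\omega)|^2-\Omega^{-2}|\hat F(\omega)|^2.$$

**Proposition 1.** For every $n_*$, there is a finite family with a common period whose margin is real and nonnegative for $|\omega|\le n_*$, and which satisfies

$$\|v\|^2\ge\tfrac12,\qquad\langle q,F\rangle\lesssim\epsilon^2,\qquad\|l\|\lesssim1/B.$$

The $H^1$ norms of $q$ and $F$ are bounded independently of $n_*$. □

**Proof.** *Step 1: a target correlation.* Let

$$c(t)=1-\cos t+\frac1N\sum_{n\ge1}\frac{1-\cos nt}{n^3},\qquad\text{so that}\qquad c''(t)=\cos t-\frac1N\ln|2\sin(t/2)|.$$

Then $-\hat c(n)\ge1/(2N|n|^3)$ for $n\ne0$, and $-\hat c(\pm1)\ge\frac12$. Also, $|c^{(j)}(t)|\lesssim|t|^{2-j}$ for $\epsilon\le|t|\le\pi$ and $j\le10$.

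Fix a smooth even $\varphi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. On $[-\pi,\pi]$, set

$$c_0=(1-\varphi)c,\qquad c_k=\big(\varphi(t/r_{k-1})-\varphi(t/r_k)\big)c,\qquad c^\epsilon=\sum_{k=0}^Nc_k.$$

Each $c_k$ is supported in $r_k\le|t|\le4r_k$, so $|\hat c_k(n)|\lesssim r_k^3(1+r_k|n|)^{-10}$.

The remainder $c-c^\epsilon=\varphi(t/\epsilon)c$ has norm $O(\epsilon^{5/2})$, and its derivative has norm $O(\epsilon^{3/2})$. Splitting at $|n|=1/\epsilon$ and using Cauchy–Schwarz gives the first of the bounds

$$\sum_n|\hat c(n)-\hat c^\epsilon(n)|\lesssim\epsilon^2,\qquad\sum_nn^2|\hat c^\epsilon(n)|\lesssim1.\tag{8}$$

For the second, use the first and the explicit $\hat c$ when $|n|\le1/\epsilon$, and the decay of $\hat c_k$ otherwise.

*Step 2: factoring the correlation.* We use the classical factorization of a smooth function through a parametrix. Let $\psi_1(t)=|t|^3\varphi(2t)/12$, and define $\psi_2$ so that $\psi_1''''+\psi_2$ is the Dirac mass. Both functions are even and supported in $[-1,1]$, and $\psi_2$ is smooth.

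Let $\Lambda_k^2=C_2B^2\Pi\pi_k$, where $C_2\ge1$ is chosen below. For $0\le k\le N$, define two $2\pi$-periodic channels by

$$f_{k,i}=2\pi\Lambda_kr_k^{-1/2}\psi_i(t/r_k),\qquad q_{k,1}=\Lambda_k^{-1}r_k^{7/2}c_k'''',\qquad q_{k,2}=\Lambda_k^{-1}r_k^{-1/2}c_k.$$

Make them inertial if $\alpha r_k\ge1$, and massless otherwise. The support condition holds because $c_k=0$ on $[-r_k,r_k]$. The coefficients $\hat q_{k,i}$ and $\hat f_{k,i}$ are real, $\sum_i\hat q_{k,i}\hat f_{k,i}=\hat c_k$, and

$$|\hat q_{k,i}(n)|\lesssim\frac{r_k^{5/2}}{\Lambda_k(1+r_k|n|)^6},\qquad|\hat F_{k,i}(n)|\lesssim\frac{\Lambda_kr_k^{1/2}}{(1+r_k|n|)^4}.\tag{9}$$

The second bound uses that $\Lambda_k^2\ge C_2N$ on inertial channels. The same fact gives $|\hat v(n)|^2\lesssim1/(C_2N|n|^3)$. Fix the absolute constant $C_2$ so that $|\hat v(n)|^2\le-\hat c(n)$. Then, for $n\ne0$,

$$\hat q(n)^*\hat F(n)=\hat c^\epsilon(n)+|\hat v(n)|^2\le|\hat c^\epsilon(n)-\hat c(n)|.\tag{10}$$

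We have $\Lambda_k^2\ge r_k$, $\sum\Lambda_k^2=C_2\epsilon^2\Omega^2$ and $\sum\pi_k^2/\Lambda_k^2\le B^{-2}$. Hence (9) gives

$$\|q\|+\|q'\|\lesssim1,\qquad\|F\|\lesssim\epsilon\Omega,\qquad\|l\|\lesssim1/B.$$

Add constants to $q$ so that $\hat q(0)=2\hat F(0)/\Omega^2$. This preserves these bounds and gives $0\le\mathfrak m(0)\lesssim\epsilon^2$. By (8) and (10), $\sum_n\mathfrak m(n)_+\lesssim\epsilon^2$. The deficits $\delta_n=(-\mathfrak m(n))_+$ satisfy

$$\delta_n\le|\hat c^\epsilon(n)|+\epsilon^2|\hat q(n)|^2+\Omega^{-2}|\hat F(n)|^2.\tag{11}$$

*Step 3: low-frequency deficits.* Add one equality channel whose only nonzero coefficients are

$$\hat q_e(n)=\Big(\frac{\delta_n}{n^2-\epsilon^2-n^4/\Omega^2}\Big)^{1/2}\le\frac{\sqrt{2\delta_n}}{|n|},\qquad1\le|n|\le\Omega/2.$$

It cancels these deficits exactly. By (8) and (11), $\|q_e\|\lesssim1$ and $\|q_e''\|\lesssim\epsilon\Omega$. The enlarged family therefore satisfies

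$$\langle q,F\rangle=\sum_n\mathfrak m(n)+\epsilon^2\|q\|^2+\Omega^{-2}\|F\|^2\lesssim\epsilon^2.$$

The identity in (10) still holds, and now $\mathfrak m(\pm1)\ge0$. Hence $|\hat v(\pm1)|^2\ge-\hat c^\epsilon(\pm1)\ge\frac14$, so $\|v\|^2\ge\frac12$.

*Step 4: high-frequency deficits.* For $n>\Omega/2$, (9), (11) and the decay of $\hat c_k$ give $\delta_n\lesssim\epsilon^3(\epsilon n)^{-8}$. Therefore

$$E:=\sum_{n>\Omega/2}\delta_n(n/\Omega)^6\lesssim\epsilon^2(\epsilon\Omega)^{-7}.$$

For $\varpi\in[\Omega/6,\Omega/2]$, a coefficient with $\hat F=\varpi^2\hat q$ contributes at least $\varpi^2|\hat q|^2/2$ to the margin. We use one of two blocks.

- If $\alpha\ge1$, take an inertial channel in which $q$ follows $\cos\varpi t$ for one period and then rests at $1$ for one period. Let $f=q''+\varpi^2q$, so that $F=\varpi^2q$. For odd $j>0$, $|\hat q(j\varpi/2)|=4/(\pi j|j^2-4|)$.
- If $\alpha<1$, take a massless channel with $q=(\cos\varpi t)_+$ and $f=\varpi^2(-\cos\varpi t)_+$, together with the equality channel $\cos\varpi t$. Then $\hat F=\varpi^2\hat q$ except at $\pm\varpi$, where the margin is at least $\varpi^2(\frac18-\frac3{32})>0$. For even $j>0$, $|\hat q(j\varpi)|=1/(\pi(j^2-1))$.

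Both blocks have nonnegative margin at every frequency. For each integer $n\in(\Omega/2,n_*]$, choose $j\asymp n/\Omega$ and a rational $\varpi\in[\Omega/6,\Omega/2]$ so that the listed harmonic equals $n$. Add the block with amplitude $A_n$, where $\varpi^2A_n^2$ is a sufficiently large constant times $\delta_n(n/\Omega)^6$. This covers the deficits at $\pm n$.

Together, the blocks add $O(E)$ to $\langle q,F\rangle$. They add $O(\Omega^2E)$ to $\|l\|^2$ if $\alpha\ge1$, and $O(\alpha^2E)$ otherwise. Both amounts are $O(B^{-2})$, because $\epsilon\Omega\ge B\min\{1,\alpha\}\ge1$. Their contribution to the squared $H^1$ norms of $q$ and $F$ is $O(\Omega^4E)$, independently of $n_*$. ∎

Let $\mathcal P$ be the common period. Boldface denotes a stack of $M$ time shifts, for example

$$\mathbf q(t)=M^{-1/2}\big(q(t+j\mathcal P/M)\big)_{j=0}^{M-1}.$$

Inner products of stacks are Riemann sums. As $M\to\infty$, they converge uniformly in $t$ to the corresponding means.

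**Proposition 2.** By taking $n_*$ and then $M$ large, one obtains a real symmetric $K$ with $\epsilon^2I\preceq K\preceq\Omega^2I$ for which $\sup_t|\mathbf F-K\mathbf q|$ is arbitrarily small. □

**Proof.** Let $|\omega|\le n_*$ and $y=\hat F-\frac12(\Omega^2+\epsilon^2)\hat q$. Since $\mathfrak m(\omega)\ge0$, the number $\hat q^*y$ is real and $|y|\le\frac12(\Omega^2-\epsilon^2)|\hat q|$. So a scaled Householder reflection maps $\hat q$ to $y$. This gives a Hermitian $K_\omega$ with spectrum in $[\epsilon^2,\Omega^2]$ and $K_\omega\hat q=\hat F$. Choose $K_0$ real and $K_{-\omega}=\overline{K_\omega}$.

For large $M$, the vectors $e_\omega=M^{-1/2}(e^{i\omega j\mathcal P/M})_j$ with $|\omega|\le n_*$ are orthonormal. Set

$$K=\epsilon^2I+\sum_{|\omega|\le n_*}e_\omega e_\omega^*\otimes(K_\omega-\epsilon^2I).$$

Only frequencies above $n_*$ contribute to $\mathbf F-K\mathbf q$. As $M\to\infty$, the upper limit of its supremum is at most $(\|F'\|+\Omega^2\|q'\|)/n_*$. ∎

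*Theorem 1, lower bound:* $T\gtrsim T_0+Z/\mu$.

**Proof.** An unconstrained variable gives $T\gtrsim1/\mu$, and an inactive inequality gives $T\gtrsim1/a$. If $\ell\ge2\omega_1$, a scalar equality with curvature $\ell$ has a real eigenvalue of modulus at most $2\omega_1^2/\ell$. Otherwise $\ell/\omega_1^2<4/\mu$. Hence $T\gtrsim T_0$, and we may assume that $Z/(\mu T_0)$ exceeds a large constant.

Choose $Y=4^N\in(c_*Z/4,c_*Z]$ with a small absolute constant $c_*$. Since $\Pi\lesssim\ln(1+\min\{Y,\alpha\})$,

$$\Omega/\epsilon=YB\Pi\lesssim\Phi(Y)\le\sqrt{c_*\chi}.$$

For small $c_*$, therefore, $\Omega/\epsilon\le\sqrt\chi$.

Let $\omega_0=\omega_1/\epsilon$, so that $a=\alpha\omega_0$, and set $S=\omega_0K^{1/2}$. Then $R=S/\sqrt\eta$ satisfies Assumption 1. Rows of equality channels are equalities, and all other rows are inequalities. Evaluating the stacks at $\omega_0t$, define

$$x_0=K^{1/2}\mathbf q,\quad\lambda_0=-\mathbf v,\quad g_0=-\mathbf q',\quad w_0=\omega_0\mathbf f,\quad d=\omega_0(\mathbf F-K\mathbf q).$$

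These satisfy the equations of Lemma 2, with $\Gamma_{ii}=1$ on the intervals where $\mathbf f_i=0$ and $\Gamma_{ii}=0$ on the others.

Up to arbitrarily small uniform errors, $d$ vanishes and $|z_0|^2$ is a constant that is at least $\frac12$. To the same accuracy, the integrand of (7) equals

$$\mu\langle q,F\rangle+\frac{\omega_0^2}a\|l\|^2\lesssim\frac\mu Y+\frac{\mu p^2}{YB^2}\le\frac{2\mu}Y.$$

After normalization, Lemma 2 applies with $t_1\asymp Y/\mu\asymp Z/\mu$. ∎

### B. Proof of the upper bound in Theorem 1

Now $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. Let $|z(0)|=1$. By Lemma 1, $L=\|\lambda\|$ is finite.

On inequality rows put $u_i=a(1-\gamma_i)\lambda_i$. Then $\dot\lambda_i=\gamma_iF_i-u_i$ and $ae_i^2+g_iw_i=\gamma_iF_i^2/a+u_i\lambda_i$. So (4) gives

$$\|x\|^2\le\frac1\mu,\quad\|Hx\|^2\le\ell,\quad\|e\|^2\le\frac1a,\quad\sum_i\int u_i\lambda_i\le1,\quad\|F\|\le\mathcal F:=\frac{\omega_2}{\sqrt\mu}.\tag{12}$$

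Write $\Delta_sy(t)=y(t+s)-y(t)$ and $I_sy(t)=\int_t^{t+s}y$. Let $m(s)=\sup_{0\le s'\le s}\|\Delta_{s'}\lambda\|$, and define $m_{\rm in}$ in the same way from $\lambda_{\rm in}$. Then $m(2s)\le2m(s)$ and $m_{\rm in}(s)\le s\sqrt a$. Finally, let

$$G(t,t')=\sum_i|w_i(t)||g_i(t')|,\qquad t,t'\ge0.$$

**Proposition 3.** For every $s>0$,

$$L\le\frac2{s\omega_1\sqrt\mu}+\frac{\sqrt\ell}{\omega_1}+\frac1{\sqrt a}+m(s),\tag{13}$$

$$m(s)^2\le\frac4\mu+5s\sqrt{\frac\ell\mu}+\frac3a+\iint_{|t-t'|\le s}G.\tag{14}$$

**Proof.** By (2), $-S^\top I_sg=\Delta_sx+I_s(Hx)$. Hence $\omega_1\|I_sg\|\le2/\sqrt\mu+s\sqrt\ell$. Together with $\|\lambda-I_sg/s\|\le m(s)+\|e\|$, this proves (13).

Since $\Delta_sg$ is the derivative of $I_sg$, integration by parts gives

$$\langle\Delta_s\lambda,\Delta_sg\rangle=-\Delta_s\lambda(0)^\top I_sg(0)+\langle\Delta_sx,\Delta_sx+I_s(Hx)\rangle+\langle\Delta_sw,I_sg\rangle.$$

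The three terms are at most $3s+1/a$, $4/\mu+2s\sqrt{\ell/\mu}$ and the integral in (14), respectively. The left side equals $\|\Delta_s\lambda\|^2-|\Delta_s\lambda_{\rm in}(0)|^2/(2a)$, which is at least $\|\Delta_s\lambda\|^2-2/a$. The resulting bound increases with $s$, which proves (14). ∎

The next estimate uses that $w_i$ acts mainly where $\lambda_i$ is small. It adapts the classical bound for Marcinkiewicz integrals [10]. We use that the uncentered Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R)$ [10].

**Proposition 4.** Let $k_s(t)=(s+|t|)^{-2}$ and $D=D(s)=(m_{\rm in}(s)+a^{-1/2})/s$. Then

$$\iint k_s(t-t')\,G(t,t')\,dt\,dt'\lesssim(\mathcal F+s^{-1/2})D+1/s.\qquad\square$$

**Proof.** For $0\le v\in H^1(\mathbb R)$, put

$$\psi_0(t)=\int\frac{(v(t')-2v(t))_+}{(t-t')^2}\,dt'.$$

We claim that $\|\psi_0\|_{L^2(\mathbb R)}\lesssim\|\dot v\|_{L^2(\mathbb R)}$. Where the integrand is nonzero, $v(t')<2(v(t')-v(t))\le2|t-t'|\mathcal M\dot v(t')$. For $\varphi\ge0$, we also have $\int_{|t-t'|>r}\varphi(t)(t-t')^{-2}dt\lesssim\mathcal M\varphi(t')/r$. Taking $r=v(t')/(2\mathcal M\dot v(t'))$ gives $\int\varphi\psi_0\lesssim\int\mathcal M\varphi\,\mathcal M\dot v$. The claim follows by duality.

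For an inequality row $i$, let $\bar\lambda_i=I_s\lambda_i/s$. Extend $v=|\bar\lambda_i|$ and $y=|g_i-\bar\lambda_i|$ evenly to $\mathbb R$, and set $\Psi_i=k_s*(v+y)$. It suffices to bound $\sum_i\int|w_i|\Psi_i$. Since $\int k_s=2/s$,

$$\Psi_i\le\tfrac4s|\lambda_i|+\psi_i,\qquad\psi_i:=\tfrac4s|\lambda_i-\bar\lambda_i|+k_s*y+\psi_0.$$

Moreover, $\dot\Psi_i=k_s*\dot v+\dot k_s*y$. The claim and Young's convolution inequality give

$$\sum_i\big(\|\psi_i\|^2+s^2\|\dot\Psi_i\|^2\big)\lesssim D^2.$$

Now split $w_i=(1-\gamma_i)F_i+u_i$. By (12), $\sum_i\|(1-\gamma_i)\lambda_i\|^2\le1/a$, so the first part contributes $O(\mathcal FD)$.

For the second part, let $0<\vartheta\le\frac14$ and $\Xi_i=(\vartheta s\Psi_i-|\lambda_i|)_+\le\vartheta s\psi_i$. Almost everywhere, $|u_i|\le|F_i|-\frac d{dt}|\lambda_i|$. Therefore

$$\vartheta s|u_i|\Psi_i\le u_i\lambda_i+|u_i|\Xi_i\le u_i\lambda_i+\Xi_i\big(|F_i|-\vartheta s\dot\Psi_i\big)+\tfrac12\tfrac d{dt}\Xi_i^2.$$

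The last term has a nonpositive integral, because $\Xi_i\to0$ at infinity. Thus

$$\sum_i\int|u_i|\Psi_i\lesssim\frac1{\vartheta s}+\mathcal FD+\vartheta D^2.$$

Take $\vartheta=\min\{\frac14,1/(D\sqrt s)\}$. ∎

*Theorem 1, upper bound:* $T\lesssim T_0+Z/\mu$.

**Proof.** The norm $|z|$ halves within time $4\|z\|^2\le4/\mu+4L^2$. We may therefore assume $L^2\ge C_0T_0$, with $C_0$ a large absolute constant. Put $Y=\mu L^2\ge C_0$, and take $p,\alpha$ from (5). Since $\Phi(Y)/\sqrt Y$ increases, it suffices to show $\Phi(Y)\lesssim\sqrt\chi$.

Let $s_j=8\cdot2^{-j}/(\omega_1\sqrt Y)$, $A_j=m(s_j)/s_j$ and $A_*=L/s_0$. Then

$$s_0\le\frac8{\sqrt{\mu\ell}},\qquad aL^2=(p\alpha)^2,\qquad\frac{\mathcal F}{A_*}=\frac{8\sqrt\chi}Y,\qquad\frac{\sqrt a}{A_*}=\frac8p.$$

By (13), $m(s_0)\ge L/2$. Hence $m(s_j)\ge2^{-j-1}L$ and $A_j\ge A_*/2$.

Call $j\ge0$ *admissible* if $20\cdot2^j\le\min\{Y^{1/4},p\alpha\}$. The index $0$ is admissible because $C_0$ is large. For admissible $j$, the first three terms on the right of (14) total at most $44/\mu+3/a\le m(s_j)^2/2$. We also have

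$$\frac1{s_j}\le Y^{-3/4}A_*^2,\qquad D(s_j)\le\min\big\{2A_j,\ \sqrt a\,(1+2^j/\alpha)\big\}.\tag{15}$$

Let $k$ be admissible and $\Sigma_k=\sum_{j=0}^kA_j^2$. Since $\sum_{j\le k}s_j^{-2}\mathbf 1_{|t|\le s_j}\lesssim k_{s_k}(t)$, (14), Proposition 4 and (15) give

$$\Sigma_k\lesssim\mathcal FD(s_k)+Y^{-3/8}A_k^2.$$

For large $C_0$, the last term is absorbed by the left side. This leaves

$$\tfrac14(k+1)A_*^2\le\Sigma_k\lesssim\mathcal FD(s_k).\tag{16}$$

*Case 1: $p\le1$.* By (6), $p\alpha\ge Y$. So all $k\le2n$ are admissible, for some $n\asymp\ln Y$. From (15) and (16), $\Sigma_k^2\lesssim\mathcal F^2(\Sigma_k-\Sigma_{k-1})$, and hence

$$\frac1{\Sigma_{k-1}}-\frac1{\Sigma_k}\gtrsim\frac1{\mathcal F^2}.$$

Summing over $n<k\le2n$ gives $\mathcal F^2\gtrsim n\Sigma_n\gtrsim n^2A_*^2$. Therefore $\sqrt\chi\gtrsim Y\ln Y\gtrsim\Phi(Y)$.

*Case 2: $p>1$.* Let $k$ be the largest integer with $2^k\le\max\{1,\frac1{20}\min(Y^{1/4},\alpha)\}$. It is admissible, and (15) gives $D(s_k)\lesssim A_*/(p\min\{1,\alpha\})$. By (16),

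$$\sqrt\chi\gtrsim Yp\,(k+1)\min\{1,\alpha\}\gtrsim Yp\ln\big(1+\min\{Y,\alpha\}\big)\gtrsim\Phi(Y).\qquad∎$$
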